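# Waiting for the Landscape to Settle: Sharp Sample Sizes for Deep Post-Norm Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-based analyses of Transformers bound how much the loss changes when data are added. They leave open how many samples are needed before the training loss has the same shape as the population loss. We determine this number up to a constant factor, near a nondegenerate population minimum, for post-norm Transformers with smooth contractive residual branches, continuous inputs and squared loss. For width $d\ge4$, $D$ normalization layers and LayerNorm constant $\varepsilon$, the threshold is
$$k_*=\varepsilon^{-\frac D2\cdot\frac{d-1}{d-2}}.$$
Well above it, the training loss has one critical point. Well below it, there are many spurious local minima. Gradients and Hessians converge uniformly at two other sharp sample sizes, $\varepsilon^{-D/2}$ and $\varepsilon^{-D}$. All three are exponential in depth, however weak the branches are, while the pre-norm architecture needs a sample size independent of depth. Nevertheless, the $1/k$ scaling law and the convergence of gradient descent set in at a sample size that depends on neither $\varepsilon$ nor $D$.

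**Keywords:** Loss landscape, Layer Normalization, Sample size determination, Spurious local minima, Transformer Hessians, Scaling laws.

## 1 Introduction

| Property near the population minimum | Sample size | Result |
|---|---|---|
| Values converge, the $1/k$ law holds, gradient descent succeeds | independent of $\varepsilon$ and $D$ | Theorems 3, 4 |
| Gradients converge uniformly | $\varepsilon^{-D/2}$ | Theorem 3 |
| Spurious local minima disappear | $\varepsilon^{-\frac D2\cdot\frac{d-1}{d-2}}$ | Theorem 2 |
| Hessians converge uniformly | $\varepsilon^{-D}$ | Theorem 3 |

Table 1: **Summary of the results.** Each of the last three sample sizes is both necessary and sufficient. The width, the sequence length and the number of trained parameters are held fixed.

The test loss of Transformers (Vaswani et al., 2017) decreases regularly with the size of the training set (Kaplan et al., 2020). One proposed explanation is geometric: as samples accumulate, the empirical loss surface settles onto the population surface. This view also suggests a rule for data collection, which is to stop when the surface has settled.

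Petrov et al. (2025) develop this view for a full post-norm block. They compute its Hessian and bound the change of the loss between $k$ and $k+1$ samples by $O(1/k)$. They assume that consecutive losses share a minimizer, and their constants involve the smallest variance entering a LayerNorm. They treat positivity of this variance as a technical condition, replaceable by a constant $\varepsilon$ in the denominator. Their bound concerns values, so it does not say when the surface acquires the right slopes, curvature or minima.

We show that the small variances determine all three. LayerNorm is approximately linear on inputs of size below $\sqrt\varepsilon$, and stacking $D$ normalizations shrinks this region to size $\varepsilon^{D/2}$. The residual branches move the region but cannot remove it. Samples that come close to it cut narrow grooves into the loss surface, and the grooves create local minima.

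**Contributions.**

- We prove matching upper and lower bounds on the sample size at which the empirical landscape of a deep post-norm Transformer has a single critical point. No shared minimizer and no lower bound on the variances is assumed.
- We show that the number of spurious minima first grows with the data. If the first value matrix is trained, there are at least $ck^{d-1}$ minima of constant excess risk for $1\ll k\le\varepsilon^{-D/2}$.
- We find the sharp sample sizes for uniform convergence of gradients and Hessians.
- We prove that the $1/k$ law and the success of gradient descent require none of these forms of stabilization.

**Outline.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the theorems, Section 5 gives architectures that satisfy the assumptions, and Section 6 discusses consequences and limitations. The proofs are in Appendices A and B.

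## 2 Related Work

**Dataset Size and Landscape Stabilization.** Kiselev and Grabovoy (2024, 2026) measure stabilization by the loss increment caused by one new sample. Petrov et al. (2025), our starting point, treat the Transformer block, building on the attention Hessian of Ormaniec et al. (2024). These works give upper bounds on changes of value. We study critical points and derivatives, and obtain lower bounds as well.

**From Population to Empirical Landscapes.** Mei et al. (2018) match empirical and population critical points when gradients are sub-Gaussian and Hessians are sub-exponential. With the worst-case derivative bounds of our model, their theorem gives a sufficient size $\varepsilon^{-2D}$, up to logarithms. We combine their covering argument with a truncation, since a few extreme samples determine the true threshold. Montanari and Saeed (2026) study trivialization when the dimension grows in proportion to the sample size.

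**Minima Created by Individual Samples.** Such minima are classical for Gaussian mixtures (Day, 1969) and for single neurons on constructed data (Auer et al., 1996). Jin et al. (2018) study optimization in the presence of shallow empirical minima. Wang et al. (2026) obtain polynomially many spurious minima, in expectation, for nonsmooth phase retrieval. Like them, we index minima by tuples of samples. Our loss is smooth, and our minima occur where the population loss is strongly convex.

**Normalization and Depth.** Xiong et al. (2020) and Emadi (2026) compare pre-norm and post-norm networks through gradient propagation. Hahn and Rofin (2024) control sensitivity by a product of inverse LayerNorm standard deviations. Our quantity $1/\delta$ is a truncated product of this kind. We bound its distribution uniformly in depth and deduce the consequences for the landscape.

## 3 Preliminaries

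Let $V=\{x\in\mathbb R^d:\sum_i x_i=0\}$, of dimension $q=d-1\ge3$. Give it the norm $|x|^2=d^{-1}\sum_ix_i^2$, with closed unit ball $\mathbb B$. For $L$ tokens $Y=(y_1,\dots,y_L)\in V^L$, put $|Y|=\max_j|y_j|$. On $V$, LayerNorm with unit gain and zero shift is
$$N(u)=\frac{u}{\sqrt{|u|^2+\varepsilon}}.$$
A post-norm Transformer with trained parameters $w\in\mathbb R^p$ computes
$$Y_0=X,\qquad U_\ell=Y_{\ell-1}+f_\ell(w,Y_{\ell-1}),\qquad Y_\ell=N(U_\ell),\qquad \ell=1,\dots,D,\tag{1}$$
where $N$ acts on each row. The map $f_\ell$ is the $\ell$-th attention or feed-forward branch with its row means removed. Thus $n$ blocks correspond to $D=2n$. The rows of $U_\ell$ and $Y_\ell$ are written $u_{\ell,j}$ and $y_{\ell,j}$.

A sample consists of a centered input $X$ and centered targets $T=(t_1,\dots,t_L)$. Its loss is $l(w)=\sum_j|y_{D,j}-t_j|^2$. For $k$ independent samples and an optional regularizer $\Omega$, set
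$$\mathcal L_k=\frac1k\sum_{i=1}^kl_i+\Omega,\qquad \mathcal L=\mathbb E\,\mathcal L_k.$$

Fix $\eta\in(0,1)$ and $A\ge1$. Write $B(w,t)$ for a closed Euclidean ball, and let $W=B(w^*,1/A)$. Derivatives in $(w,Y)$ are measured with the norm $\max\{\|w\|,|Y|\}$.

**Assumption 1 (branches).** *On $W\times\mathbb B^L$, each $f_\ell$ is bounded by $\eta$ and is $\eta$-Lipschitz in $Y$. The norms $A_\ell=\|f_\ell\|_{C^3}$ satisfy $\sum_\ell A_\ell\le A$, and $\|\Omega\|_{C^3}\le A$.*

The Lipschitz condition is that of invertible residual networks (Behrmann et al., 2019). Any number of heads, attention masks and smooth activations are allowed.

**Assumption 2 (data).** *The input $X$ takes values in $\mathbb B^L$ and has a density between $1/A$ and $A$. Moreover, $|T|\le A$ and $\mathbb P(|t_1|\le\eta\mid X)\ge1/A$.*

**Assumption 3 (population minimum).** *$\nabla\mathcal L(w^*)=0$ and $H:=\nabla^2\mathcal L(w^*)\succeq I/A$.*

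**Assumption 4 (the first sublayer is trained).** *For some $m\ge1$ there are inputs $X^1,\dots,X^m\in\mathbb B^L$ with $u_{1,1}(w^*,X^a)=0$, whose rows $2,\dots,L$ have norm at least $(3+\eta)/4$. The derivative of $w\mapsto(u_{1,1}(w,X^a))_{a\le m}$ at $w^*$ is onto $V^m$, with its $mq$ singular values at least $1/A$.*

Position 1 can be replaced by any fixed position. A trained output bias in the first sublayer already gives $m=1$. Section 5 verifies all four assumptions with $m=d-1$.

**Conventions.** Positive constants $c,C,\varepsilon_0,R_0$ depend only on $d,L,p,\eta,A$. In particular, they do not depend on $\varepsilon$, $D$ or $k$. Throughout, $0<\varepsilon\le\varepsilon_0$, $k\ge2$, and $B=B(w^*,R)$ for a fixed $R\le R_0$. In Theorems 2–4, $c$ and $C$ may also depend on $R$. We put
$$r=\varepsilon^{D/2},\qquad \gamma_1=k^{-1/2}\sqrt{\log k},\qquad \gamma_2=k^{-1/10}\sqrt{\log k}.$$

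## 4 Method

We first replace worst-case Hessian bounds by a bound that records how rare large curvature is. We then use it to locate each transition in Table 1.

### 4.1 Distance to the LayerNorm Singularity

**Theorem 1.** *Under Assumptions 1 and 2, there is a function $\delta(w,X)\in[r,1]$, $C$-Lipschitz in $w\in W$, such that for all $w\in W$ and $t>0$,*
$$\|\nabla^nl(w)\|\le C\,\delta(w,X)^{-n}\quad(0\le n\le3),\qquad \mathbb P\big(\delta(w,X)\le t\big)\le Ct^{d-1}.$$

At every depth, the loss of one sample therefore obeys the bounds of a single singularity of codimension $d-1$, smoothed at scale $r$. See Appendix B.1 for the proof.

### 4.2 Number of Local Minima

A *well of depth $\Delta>0$* is a compact set $K\subset B$ with $\min_{\partial K}\mathcal L_k\ge\min_K\mathcal L_k+\Delta$. Every well contains a local minimizer. Define
$$k_*=r^{-\frac{d-1}{d-2}},\qquad \nu=\min\big\{k,\ (k_*/k)^{d-2}\big\}=k\min\{1,(kr)^{-q}\}.$$

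**Theorem 2 (sharp stabilization threshold).** *Suppose that Assumptions 1–4 hold.*

*(a) With probability at least $1-C\nu-Ck^{-1/6}$, the loss $\mathcal L_k$ has exactly one critical point in $B$.*

*(b) With probability at least $1-Ce^{-c\nu}-Ck^{-1/6}$, the ball $B$ contains at least $c\nu^m$ disjoint wells of depth $c/k$. None contains a minimizer of $\mathcal L_k$ over $B$, and all their points satisfy*
$$\mathcal L(w)-\mathcal L(w^*)\ge c\min\{1,(kr)^{-2}\}.$$

*Consequently, along any sequence $(\varepsilon,D,k)$ with $k\to\infty$, the probability of a unique critical point tends to $1$ if $k/k_*\to\infty$, and to $0$ if $k/k_*\to0$.*

The exponent has a simple interpretation. A sample cuts a groove of depth $1/k$ and width $r$ along a surface of codimension $q$. The walls have slope $1/(kr)$, while the population slope at distance $\rho$ from $w^*$ is of order $\rho$. Grooves can therefore hold a minimum within distance $\rho\approx\min\{1,1/(kr)\}$. About $k\rho^q=\nu$ grooves pass that close, and a minimum can lie in $m$ of them at once. See Appendix B.3 for the proof.

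### 4.3 Convergence of the Loss Surface and Its Derivatives

**Theorem 3.** *Under Assumptions 1–4, with probability at least $1-Ck^{-1/6}$, we have $\sup_B|\mathcal L_k-\mathcal L|\le C\gamma_1$ and*
$$\frac{c}{kr^n}-C\gamma_n\ \le\ \sup_B\|\nabla^n\mathcal L_k-\nabla^n\mathcal L\|\ \le\ \frac{C}{kr^n}+C\gamma_n,\qquad n=1,2.$$

As $k\to\infty$, gradients thus converge uniformly in probability if and only if $k\varepsilon^{D/2}\to\infty$. Hessians do so if and only if $k\varepsilon^D\to\infty$. See Appendix B.4 for the proof.

### 4.4 Scaling Law and Gradient Descent

None of the bounds in the next theorem involves $\varepsilon$ or $D$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold. Fix a starting point in $B(w^*,R/2)$ and a step size $0<\alpha\le c$, on which $C$ may depend. With probability at least $1-Ck^{-1/6}$, the loss $\mathcal L_k$ has a unique minimizer $\hat w$ over $B$, and the following hold.*

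*(a) With $\xi=\sqrt k\,\nabla\mathcal L_k(w^*)$,*
$$\mathcal L(\hat w)-\mathcal L(w^*)=(1+O(\gamma_2))\,\frac{\xi^\top H^{-1}\xi}{2k}.$$
*Here $\mathbb E\,\xi^\top H^{-1}\xi=\operatorname{tr}\big(H^{-1}\operatorname{Cov}\nabla l(w^*)\big)\le C$.*

*(b) Gradient descent on $\mathcal L_k$ converges to $\hat w$.*

*(c) Every $w\in B$ is joined to $\hat w$ by a path on which $\mathcal L_k\le\mathcal L_k(w)+C(\log k)/k$.*

By (c), the depth of the wells in Theorem 2 is optimal up to a logarithm. The next statement shows that the exponential dependence on $D$ comes from the placement of the normalization.

**Proposition 1 (pre-norm).** *Replace (1) by $Y_\ell=Y_{\ell-1}+f_\ell(w,N(Y_{\ell-1}))$, with output $N(Y_D)$. Under Assumptions 1–3 for this model, there are $R_\varepsilon,C_\varepsilon>0$, independent of $D$, such that $\mathcal L_k$ is strongly convex on $B(w^*,R_\varepsilon)$ with probability at least $1-C_\varepsilon/k$.*

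Both statements are proved in Appendix B.5.

## 5 Examples

**Fixed depth, all weights trained.** Take a Transformer with a smooth activation such as GELU. Let $w^*$ be any weights whose branch outputs are scaled down enough for Assumption 1. Let $X$ be uniform on $\mathbb B^L$. Let each target be the output at $w^*$ plus independent noise, uniform on $s\mathbb B$, where $s\in(0,1]$ is arbitrarily small.

With probability $4^{-q}$, the noise on the first token is within $s/4$ of $-(s/2)y_{D,1}$, and then $|t_1|\le1-s/4$. So Assumption 2 holds for $\eta\ge1-s/4$ and large $A$. With $\Omega=\frac\lambda2\|w-w^*\|^2$, the matrix $H$ is the Gauss–Newton matrix plus $\lambda I$. Assumption 3 holds for every fixed $\lambda>0$. It holds with $\lambda=0$ whenever the Gauss–Newton matrix of the trained parameters is bounded below.

**The value matrix gives $m=d-1$.** Let $L\ge2$, and let the first sublayer be unmasked single-head attention with a trained value map $M:V\to V$. Then $u_{1,1}=x_1+M\bar x$, where $\bar x$ is the attention average. Assumption 1 gives $\|M\|\le\eta$.

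For a unit vector $v$, set $x_2=\dots=x_L=v$ and solve $u_{1,1}=0$ for $x_1$ by the contraction principle. Then $\bar x=\beta x_1+(1-\beta)v$ for some $\beta\in(0,1)$, so $(1-\beta)v=(I+\beta M)\bar x$. Hence $\langle\bar x,v\rangle>0$. Since $v$ is arbitrary, the averages obtained in this way span $V$. Choose a basis $\bar x^1,\dots,\bar x^q$ among them. The map $\dot M\mapsto(\dot M\bar x^a)_a$ is onto $V^q$, which gives Assumption 4.

**Unbounded depth.** Keep this first sublayer. Let the other blocks share weights, or be frozen at bounded weights, and multiply their branches by $1/D$. Then $p$, $\eta$ and $A$ can be chosen independently of $D$, and the theorems apply with $\varepsilon$ fixed and $D\to\infty$.

## 6 Discussion and Conclusion

In these models, values, gradients, minima and curvature stabilize at four different sample sizes. Since the loss is bounded, $|\mathcal L_{k+1}-\mathcal L_k|\le C/(k+1)$ holds throughout all four regimes. An increment bound of this order therefore cannot certify that the landscape has settled. Conversely, the variance-limited $1/k$ law (Bahri et al., 2024) does not need a settled landscape. It already holds while the neighborhood of the optimum contains polynomially many minima of constant excess risk.

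The analysis is local. It requires contractive smooth branches and continuous inputs, so ReLU and finite vocabularies are not covered. The lower bounds use the squared loss. The constants may be exponentially large in the width and sequence length, so the theorems identify exponents and do not give numerical sample sizes for large models. Finally, the threshold $k_*$ is sharp, but the count $c\nu^m$ is only a lower bound.

## A Appendix / LayerNorm Preliminaries

**Property 1.** *Let $y=N(u)$, $s=\sqrt{|u|^2+\varepsilon}$ and $h(y)=y/\sqrt{1-|y|^2}$. Then*
$$1-|y|^2=\varepsilon/s^2,\qquad u=\sqrt\varepsilon\,h(y),\qquad \|h'(y)\|=(1-|y|^2)^{-3/2},$$
$$N'(u)=s^{-1}(I-y\otimes y),\qquad \det N'(u)=\varepsilon^{-q/2}(1-|y|^2)^{1+q/2}.$$
*Moreover, $\|N^{(n)}(u)\|\le Cs^{-n}$ for $n\le3$, and $|N(u)-N(u')|\le2|u-u'|/s$.*

The identities are direct computations. The inequalities hold because $N(u)$ is the $V$-component of the radial projection of $(u,\sqrt\varepsilon)$ onto the unit sphere.

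Put $\theta=(1+\eta)/2$ and $b=\theta-\eta=1-\theta$. The *exit layer* $e_j$ of token $j$ is the first $\ell\in\{1,\dots,D-1\}$ with $|y_{\ell,j}|>\theta$. If there is none, set $e_j=D$.

**Lemma 1.** *(a) If $\ell>e_j$, then $|u_{\ell,j}|>b$ and $|y_{\ell,j}|>\theta$. (b) $\prod_{1\le\ell<e_j}(1-|y_{\ell,j}|^2)\ge c$.*

*Proof.* If $|y_{\ell-1,j}|>\theta$, then $|u_{\ell,j}|>b$, and so $|y_{\ell,j}|>\theta$ for small $\varepsilon_0$. This gives (a).

For $\ell+1<e_j$, Property 1 gives
$$|y_{\ell,j}|\le A_{\ell+1}+|u_{\ell+1,j}|\le A_{\ell+1}+C\sqrt\varepsilon\,|y_{\ell+1,j}|.$$
Summing, with $C\sqrt\varepsilon\le1/2$, yields $\sum_{1\le\ell<e_j}|y_{\ell,j}|\le2A+2$. Each term is at most $\theta$, so (b) follows. ∎

## B Appendix / Proofs of the Theorems

We take $k$ larger than any required constant. Smaller $k$ are covered by increasing $C$ in the probability bounds.

### B.1 Proof of Theorem 1

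**Step 1: definition of $\delta$.** Let $\sigma_\ell=\min_j\sqrt{|u_{\ell,j}|^2+\varepsilon}\in[\sqrt\varepsilon,3]$. Let $\chi(s)=s$ for $s\le b/2$ and $\chi(s)=1$ for $s\ge b$, with linear interpolation in between. Define
$$\delta=\prod_{\ell=1}^D\chi(\sigma_\ell)\in[r,1].$$
Put $e=\max_je_j$ and $P_\ell=\prod_{i\le\ell}\sigma_i^{-1}$. For $\ell<e$ we have $\sigma_\ell\le C\sqrt\varepsilon\le b/2\le1/4$. For $\ell>e$ we have $\sigma_\ell>b$. With Lemma 1(b), this gives
$$\delta\asymp P_e^{-1}\asymp\varepsilon^{(e-1)/2}\sigma_e.\tag{2}$$

**Step 2: layers up to $e$.** The chain rule gives
$$\|\nabla U_\ell\|\le(1+A_\ell)\max\{1,\|\nabla Y_{\ell-1}\|\},\qquad \|\nabla Y_\ell\|\le\sigma_\ell^{-1}\|\nabla U_\ell\|.$$
Since $\sum A_\ell\le A$, we get $\|\nabla U_\ell\|\le CP_{\ell-1}$ and $\|\nabla Y_\ell\|\le CP_\ell$ for $\ell\le e$.

Take $n=2$ and then $n=3$, and put $\beta_\ell=\|\nabla^nY_\ell\|/P_\ell^n$. The lower-order bounds give $\|\nabla^nU_\ell\|\le2\|\nabla^nY_{\ell-1}\|+CP_{\ell-1}^n$. Property 1 then gives
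$$\beta_\ell\le2\sigma_\ell^{\,n-1}\beta_{\ell-1}+C.$$
The coefficient is at most $1/2$ for $\ell<e$ and is bounded for $\ell=e$. Thus $\beta_\ell\le C$, and $\|\nabla^nY_e\|\le C\delta^{-n}$.

**Step 3: layers after $e$.** Suppose $e<D$. We show that $(w,Y_e)\mapsto Y_D$ has derivatives of orders one to three bounded by $C$.

Write each row in polar form, with direction $\omega$ and radius $\varrho>\theta$. Let $\phi(\varrho)=\varrho/\sqrt{\varrho^2+\varepsilon}$ and $Q(u)=(u/|u|,\phi(|u|))$. On $b\le|u|\le2$, the map $Q$ has bounded $C^4$ norm, and $|\phi'|\le1/2$. One layer acts by
$$(\omega,\varrho)\mapsto(\omega,\phi(\varrho))+\big[Q(Y+f_\ell)-Q(Y)\big].$$
The bracket has $C^3$ norm at most $CA_\ell$ as a function of $(w,Y)$.

Assume that derivatives of order below $n$ are bounded. Let $a_\ell$ and $a'_\ell$ be the norms of the $n$-th derivatives of the directions and radii at layer $\ell$. Then
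$$a_\ell\le a_{\ell-1}+CA_\ell(1+a_{\ell-1}+a'_{\ell-1}),\qquad a'_\ell\le\tfrac12a'_{\ell-1}+C+CA_\ell(1+a_{\ell-1}+a'_{\ell-1}).$$
So $\max\{a_\ell,a'_\ell,2C,1\}$ grows by a factor at most $1+C'A_\ell$ per layer and stays bounded. Together with Step 2, this proves $\|\nabla^nl\|\le C\delta^{-n}$.

**Step 4: Lipschitz continuity.** At a given $w$, the factors of $\delta$ with $\ell>e$ are locally constant. The pointwise Lipschitz constant of $\log\delta$ is therefore at most
$$C\sum_{\ell\le e}\frac{\|\nabla U_\ell\|}{\sigma_\ell}\le C\sum_{\ell\le e}P_\ell\le CP_e.$$
By (2), $\delta$ is $C$-Lipschitz on $W$.

**Step 5: a change of variables.** Fix $w$ and a pattern $(e_1,\dots,e_L)$. Let $E$ be the set of inputs with these exit layers. Put $v_j=u_{e_j,j}$ and $I_i=\{j:e_j>i\}$. We claim that $X\mapsto v$ is injective on $E$, and that on $E$
$$|\det\partial_Xv|\ge c\prod_j\varepsilon^{-q(e_j-1)/2}.\tag{3}$$

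Let $\Delta$ denote the difference between the forward passes of two inputs in $E$. A maximum over the empty set is zero. We prove by induction on $i$ that
$$\Delta v_j=0\ \text{ for all }j\notin I_i\quad\Longrightarrow\quad|\Delta Y_i|=\max_{j\in I_i}|\Delta y_{i,j}|.\tag{4}$$
This is trivial for $i=0$. With $\eta_\ell=\min\{\eta,A_\ell\}$, the conclusion of (4) implies
$$\max_{j\in I_i}|\Delta u_{i+1,j}|\ge(1-\eta_{i+1})|\Delta Y_i|.\tag{5}$$

Now suppose that $\Delta v_j=0$ for all $j\notin I_{i+1}$. Rows in $I_i\setminus I_{i+1}$ have $\Delta u_{i+1,j}=\Delta y_{i+1,j}=0$. Since $h$ is Lipschitz on $\theta\mathbb B$, (5) gives
$$|\Delta Y_i|\le C\sqrt\varepsilon\max_{j\in I_{i+1}}|\Delta y_{i+1,j}|.\tag{6}$$
Rows outside $I_i$ satisfy $|\Delta y_{i+1,j}|\le C|\Delta Y_i|$, by Lemma 1(a) and Property 1. For small $\varepsilon_0$, this and (6) prove (4) at $i+1$.

If $\Delta v=0$, apply (6) downward from $i=D-1$, where $I_D=\varnothing$. It gives $\Delta X=0$, which is injectivity.

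The same argument proves (4) and (5) for tangent vectors at a point of $E$. Consider the coordinates
$$Z_i=\big((v_j)_{j\notin I_i},\ (y_{i,j})_{j\in I_i}\big),$$
so that $Z_0=X$ and $Z_D=v$. Inductively $\partial_XZ_i$ is invertible, and $\partial Z_{i+1}/\partial Z_i$ is block triangular. Its block on $(v_j)_{j\notin I_i}$ is the identity. Its other diagonal block is the composition of two maps:

- The map $(\dot y_{i,j})_{j\in I_i}\mapsto(\dot u_{i+1,j})_{j\in I_i}$. By (5), its inverse has norm at most $(1-\eta_{i+1})^{-1}$, so its determinant has modulus at least $(1-\eta_{i+1})^{qL}$.
- The map that applies $N'$ to the rows in $I_{i+1}$.

Multiply the determinants over $i$. Property 1, Lemma 1(b) and $\prod_\ell(1-\eta_\ell)\ge c$ give (3).

**Step 6: the probability bound.** By (3) and the area formula, the law of $v$ restricted to $E$ has density at most $C\prod_j\varepsilon^{q(e_j-1)/2}$. Also $|v_j|\le2$.

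Some $j$ with $e_j=e$ satisfies $\sigma_e\ge c|v_j|$. Indeed, either such a token attains the minimum defining $\sigma_e$, or $\sigma_e>b$. By (2), the event $\delta\le t$ then forces
$$\varepsilon^{(e-1)/2}|v_j|\le Ct\qquad\text{and}\qquad\varepsilon^{e/2}\le Ct.$$
Sum over $j$ and over the exit layers of the other tokens, which give geometric series. We obtain
$$\mathbb P(\delta\le t)\le C\sum_{e:\ \varepsilon^{e/2}\le Ct}\min\{t^q,\varepsilon^{q(e-1)/2}\}.$$
The smallest admissible $e$, say $e_0$, contributes at most $t^q$. The others contribute at most $2\varepsilon^{qe_0/2}\le Ct^q$. ∎

### B.2 Two Auxiliary Lemmas

Put $\tau=k^{-2/5}$, so that $\gamma_2=\gamma_1/\tau$ and $k\tau^q\le k^{-1/5}$. Write $\delta_i(w)=\delta(w,X_i)$ and
$$S(w)=\{i:\delta_i(w)\le\tau\}.$$
By Theorem 1, for fixed $w\in B$ and $t\ge\tau$,
$$\mathbb P\big(S\ne\varnothing\text{ somewhere on }B\cap B(w,t)\big)\le Ckt^q.\tag{7}$$

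**Lemma 2 (separating the extreme samples).** *Suppose that Assumptions 1–3 hold. The Hessian $\nabla^2\mathcal L$ is bounded by $C$ and is $\frac12$-Hölder with constant $C$. In particular, for small $R_0$ we have $\nabla^2\mathcal L\succeq\mu I$ on $B$, where $\mu=1/(2A)$.*

*There is an event $\mathcal E$ of probability at least $1-C/k$ on which, for all $w,w'\in B$ and $n=1,2$, we have $|S(w)|\le C$ and*
$$\Big\|\nabla^n(\mathcal L_k-\mathcal L)(w)-\frac1k\sum_{i\in S(w)}\nabla^nl_i(w)\Big\|\le C\gamma_n,\tag{8}$$
$$|(\mathcal L_k-\mathcal L)(w)-(\mathcal L_k-\mathcal L)(w')|\le C\gamma_1\|w-w'\|+C\gamma_1^2.\tag{9}$$
*On $\mathcal E$, every minimizer of $\mathcal L_k$ over $B$ is within $C\gamma_1$ of $w^*$.*

*Proof.* Let $t=\|w-w'\|$ and $\underline\delta=\min\{\delta(w),\delta(w')\}$. We have
$$|l(w)-l(w')|\le Ct\,\underline\delta^{-1},\qquad\|\nabla^2l(w)-\nabla^2l(w')\|\le Ct^{1/2}\underline\delta^{-5/2}.\tag{10}$$
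For $t\le c\underline\delta$, this follows by integrating along the segment, on which $\delta\ge\underline\delta/2$. Otherwise it follows from the bounds at the two endpoints. Since $q\ge3$, we have $\mathbb E\,\delta^{-5/2}\le C$. This proves the claims about $\mathcal L$.

Take a $k^{-3}$-net of $B$ with at most $Ck^{3p}$ points. At a net point, the probability that at least $M$ samples have $\delta_i\le3\tau$ is at most $(Ck^{-1/5})^M$. Take $M=15p+5$ and use the Lipschitz property. With probability $1-C/k$, every $w\in B$ has fewer than $M$ samples with $\delta_i(w)\le2\tau$.

Let $\zeta$ equal $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and be linear in between. Put $F_n=\zeta(\delta/\tau)\nabla^nl$. This function is bounded by $C\tau^{-n}$, is $C\tau^{-n-1}$-Lipschitz, and satisfies $\mathbb E\|F_n\|^2\le C\tau^{2-2n}$. Apply Bernstein's inequality to each coordinate at each net point. With probability $1-C/k$, the empirical mean of $F_n$ differs from its expectation by at most $C\gamma_n$ throughout $B$.

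The truncation changes the expectation by at most $C\,\mathbb E[\delta^{-n};\delta\le2\tau]\le C\tau^{q-n}$. The samples with $\tau<\delta_i\le2\tau$ contribute at most $CM/(k\tau^n)$. Both errors are at most $C\gamma_n$, which proves (8).

By (10), $l(w)-l(w')$ has variance at most $Ct^2$, and it is bounded by $C$. Bernstein's inequality gives (9) for all pairs of net points, with probability $1-C/k$. Moving a point to the net changes $\mathcal L_k-\mathcal L$ by at most $CM/k+Ck^{-3}/\tau$, so (9) holds everywhere. Finally, a minimizer at distance $t$ from $w^*$ satisfies $\mu t^2/2\le C\gamma_1t+C\gamma_1^2$, so $t\le C\gamma_1$. ∎

The second lemma finds inputs whose first token stays inside the ball through all $D$ normalizations. Its proof is a backward graph transform, as in Hadamard's proof of the stable manifold theorem. Write $X=(x_1,O)$, and let $\mathcal O$ be the set of $O\in\mathbb B^{L-1}$ whose rows all have norm greater than $\theta$. Split $f_\ell=(f_{\ell,1},f_{\ell,-1})$ in the same way.

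**Lemma 3 (steering one token).** *Under Assumption 1, there is a map $g:W\times\mathcal O\times\theta\mathbb B\to\theta\mathbb B$ with $\|g\|_{C^2}\le C$ and the following properties.*

*(a) The input $X=(g(w,O,z),O)$ has $y_{D,1}=z$ and $\delta(w,X)\le Cr$.*

*(b) The derivative $\partial_zg$ is invertible, and $\|\partial_zg\|\le Cr$.*

*(c) For fixed $O$, replacing $(w,z)$ by $(w',z')$ in (a) changes the other output rows by at most $C\sqrt\varepsilon\,(\|w-w'\|/r+|z-z'|)$.*

*(d) The function $g+f_{1,1}(w,g,O)$ has $C^1$ norm at most $C\sqrt\varepsilon$.*

*Proof.* Set $g_D(w,O,z)=z$. Suppose that $g_\ell$ takes values in $\theta\mathbb B$ and has $C^2$ norm at most $\kappa$. Define $g_{\ell-1}(w,O,z)$ as the solution $y$ of
$$y=-f_{\ell,1}(w,y,O)+\sqrt\varepsilon\,h\big(g_\ell(w,O^+,z)\big),\qquad O^+=N\big(O+f_{\ell,-1}(w,y,O)\big).\tag{11}$$
As in Lemma 1(a), $O^+\in\mathcal O$, and $O^+$ has bounded $C^2$ norm. The term containing $h$ therefore has $C^2$ norm at most $C(\kappa)\sqrt\varepsilon$.

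If this is at most $b/2$, the right side of the first equation in (11) is a $\theta$-contraction of $\theta\mathbb B$ into its interior. Implicit differentiation then bounds $\|g_{\ell-1}\|_{C^2}$ by a constant depending only on $A$ and $\eta$. Choose $\kappa\ge1$ to be this constant, and then choose $\varepsilon_0$. The induction closes for every $D$. Put $g=g_0$.

By (11), a state $(g_{\ell-1}(w,O,z),O)$ is mapped to $(g_\ell(w,O^+,z),O^+)$. Hence $y_{D,1}=z$, $e_1=D$ and $\sigma_D\le C\sqrt\varepsilon$, and (2) gives (a). Equation (11) at $\ell=1$ gives (d).

Differentiating (11) along this trajectory gives
$$\partial_zg_{\ell-1}=\sqrt\varepsilon\,(I+E_\ell)^{-1}h'(y_{\ell,1})\,\partial_zg_\ell,$$
where $-E_\ell$ is the $y$-derivative of the right side of (11). All dependence on $y$ passes through $f_\ell$, so $\|E_\ell\|\le\min\{\theta,2A_\ell\}$. Every factor is invertible. By $\sum A_\ell\le A$ and Lemma 1(b), we get $\|\partial_zg_\ell\|\le C\varepsilon^{(D-\ell)/2}$. This proves (b).

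Let $O_\ell$ be the other rows at layer $\ell$. A variation $(\dot w,\dot z)$ gives $\dot O_0=0$ and
$$|\dot O_\ell|\le C\big(|\dot O_{\ell-1}|+\|\dot w\|+\varepsilon^{(D-\ell+1)/2}|\dot z|\big).$$
Since $r\le\varepsilon^{i/2}$ for $i\le D$, we get $|\dot O_D|\le\sum_{i=1}^D(C\sqrt\varepsilon)^i(\|\dot w\|/r+|\dot z|)$. Integration along a segment proves (c). ∎

### B.3 Proof of Theorem 2

**Part (a).** We may assume $kr\ge1$, since otherwise $\nu=k$ and the claim is empty. On $\mathcal E$ there is an interior minimizer, and hence a critical point. By (8) and $\delta\ge r$, every critical point satisfies
$$\mu\|w-w^*\|\le\|\nabla\mathcal L(w)\|\le C\gamma_1+\frac C{kr}.$$
All critical points thus lie within $t=C(\tau+1/(kr))$ of $w^*$. By (7), $S$ is empty on $B\cap B(w^*,t)$ except with probability $Ck^{-1/5}+C\nu$. In that case (8) makes $\mathcal L_k$ strongly convex there, so the critical point is unique.

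**Part (b).** We may assume $\nu\ge1$, which implies $r\le k^{-2/3}$. Put $\rho=c_1\min\{1,1/(kr)\}$. The small constant $c_1$ is chosen last and may depend on $R$. Steps 1 and 2 use only
$$r\le k^{-4/9},\qquad c_1k^{-1/3}\le\rho\le c_1.\tag{12}$$
In particular, $r/\tau\to0$ and $\tau/\rho\to0$ as $k\to\infty$.

**Step 1: one candidate for each tuple.** Write $X^a=(x^a,O^a)$ for the inputs in Assumption 4. Take $m$ disjoint groups of $\lfloor k/m\rfloor$ samples. Call a sample $i$ in group $a$ *good* if
$$|O_i-O^a|\le c_2,\qquad|t_{i,1}|\le\eta,\qquad\rho/2\le|x_{i,1}-g(w^*,O_i,0)|\le\rho,$$
where $c_2$ is a small constant. By Assumption 2, this has probability at least $c\rho^q$.

Let $I=(i_1,\dots,i_m)$ contain one good sample from each group. Define
$$G(w,z)=\big(g(w,O_{i_a},z_a)-x_{i_a,1}\big)_{a\le m},\qquad z^\circ=(t_{i_a,1})_{a\le m},$$
$$Z=\{z\in V^m:\ |z_a-z_a^\circ|\le b/2\text{ for all }a\}.$$
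By Lemma 3(d), on $B(w^*,c_2)\times Z$ the $a$-th block of $\partial_wG$ is within $C(c_2+\sqrt\varepsilon)$ of
$$-(I+\partial_{x_1}f_{1,1})^{-1}\partial_wf_{1,1}\quad\text{evaluated at }(w^*,X^a).$$
By Assumption 4, $\partial_wG$ therefore has a right inverse of norm at most $C$, for small $c_2$ and $\varepsilon_0$. This has the following consequence.

> (∗) If $\|w-w^*\|\le c_2/2$, $z\in Z$ and $|G(w,z)|\le c$, then $G(\cdot,z)$ has a zero within $C|G(w,z)|$ of $w$.

To find the zero, start at $w$ and follow for unit time the vector field obtained by applying the pseudoinverse of $\partial_wG$ to the fixed vector $-G(w,z)$.

Goodness and Lemma 3(b) give $|G(w^*,z^\circ)|\asymp\rho$. Let $w_I$ minimize $\mathcal L$ subject to $G(w,z^\circ)=0$ in $B'=B(w^*,\min\{R,c_2\}/2)$. By (∗), the feasible set has a point within $C\rho$ of $w^*$. The quadratic bounds on $\mathcal L$ and the Lipschitz bound on $G$ then give
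$$c\rho\le\|w_I-w^*\|\le C\rho.\tag{13}$$
For small $c_1$, the point $w_I$ is interior to $B'$ and has a Lagrange multiplier $\lambda$ with $|\lambda|\le C\rho$. The function $\mathcal L-\langle\lambda,G(\cdot,z^\circ)\rangle$ is then strongly convex on $B'$ and critical at $w_I$. Hence, on $B'$,
$$\mathcal L(w)-\mathcal L(w_I)\ge c\|w-w_I\|^2-C\rho\,|G(w,z^\circ)|.\tag{14}$$
In particular, $w_I$ is unique. It depends only on the samples in $I$.

Put $\psi_I=\sum_{i\in I}l_i$. Suppose that $G(w,z)=0$ with $z\in\partial Z$, that $G(w',z^\circ)=0$, and that $\|w-w'\|\le Cr$. By Lemma 3(a), the first tokens contribute zero to $\psi_I(w')$ and at least $b^2/4$ to $\psi_I(w)$. By Lemma 3(c), the contributions of the other tokens differ by at most $C\sqrt\varepsilon$. Thus
$$\psi_I(w)-\psi_I(w')\ge b^2/8.\tag{15}$$

**Step 2: most tuples are undisturbed.** Call a good tuple *clean* if $S(w)\subset I$ for all $w\in B(w_I,\tau)$. Condition on the samples in $I$ and apply (7) to the others. A good tuple fails to be clean with conditional probability at most $Ck^{-1/5}$.

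Let $n_a\ge ck\rho^q$ be the expected number of good samples in group $a$. By Chernoff's bound, there are at least $2^{-m}\prod_an_a$ good tuples, except with probability $me^{-ck\rho^q}$. The expected number of good tuples that are not clean is at most $Ck^{-1/5}\prod_an_a$. By Markov's inequality, with probability at least $1-Ce^{-ck\rho^q}-Ck^{-1/5}$ there are at least $c(k\rho^q)^m$ clean tuples.

On $\mathcal E$, every clean tuple satisfies
$$\|\nabla^n(\mathcal L_k-\mathcal L-\psi_I/k)\|\le C\gamma_n\quad\text{on }B(w_I,\tau),\qquad n=1,2.\tag{16}$$
This follows from (8), because the members of $I\setminus S(w)$ contribute at most $C/(k\tau^n)$.

**Step 3: each clean tuple gives a well.** Work on $\mathcal E$ and define the compact set
$$K_I=\{w\in B(w_I,\tau):\ G(w,z)=0\text{ for some }z\in Z\}.$$
It contains $w_I$. On it, $|G(w,z^\circ)|\le Cr$ by Lemma 3(b). Our choice of $\rho$ gives $\rho r\le c_1/k$. Let $w\in\partial K_I$.

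If $\|w-w_I\|\ge\tau/2$, then (14), (16) and the boundedness of $\psi_I$ give
$$\mathcal L_k(w)-\mathcal L_k(w_I)\ge c\tau^2-C\rho r-C\gamma_1\tau-C/k\ge1/k.$$

If $\|w-w_I\|<\tau/2$, the corresponding $z$ lies on $\partial Z$. Otherwise the invertibility of $\partial_zG$ and the implicit function theorem would make $w$ interior to $K_I$. By (∗), there is $w'$ with $G(w',z^\circ)=0$ and $\|w-w'\|\le Cr\le\tau/2$, so $w'\in K_I$. By (13) and (16), the gradient of $\mathcal L_k-\psi_I/k$ has norm at most $C\rho$ on $B(w_I,\tau)$, with $C$ independent of $c_1$. Therefore (15) gives, for small $c_1$,
$$\mathcal L_k(w)-\mathcal L_k(w')\ge\frac{b^2}{8k}-C\rho r\ge\frac{b^2}{16k}.$$

So $K_I$ is a well of depth $b^2/(16k)$. On $K_I$, Lemma 3(a) gives $\delta_i\le Cr\le\tau$ for every $i\in I$. Hence $S(w)=I$ there, and different clean tuples give disjoint wells. Since $k\rho^q=c_1^q\nu$, there are at least $c\nu^m$ of them with the stated probability.

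By (13), all their points are at distance at least $c\rho$ from $w^*$. Their excess risk is thus at least $c\rho^2$. By Lemma 2, none of them minimizes $\mathcal L_k$ over $B$. ∎

### B.4 Proof of Theorem 3

The bound on values follows from (9) and Hoeffding's inequality at $w^*$. The upper bounds on derivatives follow from (8), $|S(w)|\le C$ and $\delta\ge r$.

If $r>k^{-4/9}$, then $1/(kr^n)\le\gamma_n$ and the lower bounds are trivial. Otherwise, (12) holds with $\rho=c_1$. Steps 1 and 2 above then give a clean tuple $I$ with probability at least $1-Ck^{-1/5}$.

Choose $z\in\partial Z$. Since $|G(w_I,z)|\le Cr$, (∗) gives $w$ within $Cr$ of $w_I$ with $G(w,z)=0$. By (15), $\|\nabla\psi_I\|\ge c/r$ at some point between $w$ and $w_I$.

Let $0\le\psi_I\le C_0$. From that point, move a distance $t=2C_0r/c$ in the gradient direction. The linear term of Taylor's formula is at least $2C_0$, while the actual increase is at most $C_0$. Hence $\|\nabla^2\psi_I\|\ge2C_0/t^2\ge c'/r^2$ somewhere on this segment. All these points lie in $B(w_I,\tau)$, so (16) proves both lower bounds. ∎

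### B.5 Proofs of Theorem 4 and Proposition 1

Work on $\mathcal E$ and on the event that $S$ is empty on $B(w^*,\tau)$. By (7), their intersection has probability at least $1-Ck^{-1/5}$. On this ball, both $\nabla^2\mathcal L_k$ and $\nabla^2\mathcal L$ equal $H+O(\gamma_2)$. All minimizers lie in its interior by Lemma 2, so $\hat w$ is unique.

**Part (a).** Integrating the Hessian between $w^*$ and $\hat w$ gives
$$\hat w-w^*=-k^{-1/2}(H+O(\gamma_2))^{-1}\xi.$$
Taylor's formula for $\mathcal L$ gives the expansion. The vector $\xi$ has mean zero and covariance $\operatorname{Cov}\nabla l(w^*)$, which is bounded because $\mathbb E\,\delta^{-2}\le C$.

**Part (b).** Let $w_n$ and $\bar w_n$ be the gradient descent iterates for $\mathcal L_k$ and $\mathcal L$ from the given starting point. The population update is a $(1-\alpha\mu)$-contraction of $B$ that fixes $w^*$. Hence $\bigcup_nB(\bar w_n,\tau)$ is covered by $C\log k$ deterministic balls of radius $2\tau$. By (7), $S$ is empty on this union except with probability $Ck^{-1/5}\log k\le Ck^{-1/6}$.

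As long as $\|w_n-\bar w_n\|\le\tau$, (8) gives
$$\|w_{n+1}-\bar w_{n+1}\|\le(1-\alpha\mu)\|w_n-\bar w_n\|+C\alpha\gamma_1.$$
By induction, $\|w_n-\bar w_n\|\le C\gamma_1\le\tau/2$ for all $n$. The iterates therefore eventually remain in $B(w^*,\tau)$. There the empirical update contracts distances to $\hat w$, so $w_n\to\hat w$.

**Part (c).** Let $w'$ lie on the segment from $w$ to $w^*$, and put $t=\|w-w'\|$. Since $\langle\nabla\mathcal L(w'),w-w'\rangle\ge0$, strong convexity gives $\mathcal L(w')\le\mathcal L(w)-\mu t^2/2$. By (9),
$$\mathcal L_k(w')-\mathcal L_k(w)\le-\mu t^2/2+C\gamma_1t+C\gamma_1^2\le C'\gamma_1^2.$$
Continue along the segment from $w^*$ to $\hat w$. On it, $\mathcal L_k\le\mathcal L_k(w^*)$ by convexity. ∎

**Proposition 1.** Each pre-norm layer adds to $Y$ a map whose derivatives up to order three are at most $C_\varepsilon A_\ell$. By induction on the order $n\le3$, the quantity $1+\|\nabla^nY_\ell\|$ grows by a factor at most $1+C_\varepsilon A_\ell$ per layer. So $\|\nabla^nl\|\le C_\varepsilon$ at every depth.

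The bounds of Theorem 1 therefore hold with $\delta\equiv1$ and constants depending on $\varepsilon$. The proof of Lemma 2 applies with $S\equiv\varnothing$. It gives $\nabla^2\mathcal L_k\succeq(\mu-C_\varepsilon\gamma_2)I$ on a ball of radius $R_\varepsilon$, with probability at least $1-C_\varepsilon/k$. ∎
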